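# Active Testing in a Mixture of Two Arbitrary Gaussian Classes: Structure and a Sharp Performance Guarantee

Claude

*Autonomous unpublished manuscript*

*Abstract*— **Active testing identifies the class of a signal from linear features observed one at a time, each chosen to maximize the conditional mutual entropy with the class. For two Gaussian classes, Gribonval characterized this greedy procedure when the means or the covariances coincide. We treat arbitrary means and covariances, with all linear features available. For generic classes, the selected features span a rational Krylov space with one real pole per test, and the decision tree branches infinitely. We then compare the procedure with the best of all adaptive strategies. For every pair of classes and every prior, $m$ greedy tests collect at least the fraction $m/(2m+6)$ of the information obtainable with $m$ tests. The limit $1/2$ cannot be improved. When the covariances are ordered, the guaranteed fraction tends to one, and it equals one if the means also coincide.**

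*Keywords*— **active testing, adaptive feature selection, greedy algorithm, mutual entropy, Gaussian classes, rational Krylov space, Hellinger transform, approximation ratio.**

## I. Introduction

A recognition system can often afford only a few measurements of a high-dimensional signal. It may fix them in advance, or let each outcome guide the next measurement. The second option leads to a dynamic program that is usually out of reach, so in practice one takes the measurement that is most informative at the current step.

For two Gaussian classes, much is known about features fixed in advance. Under many criteria, the best single feature is a Fisher filter for a weighted combination of the two covariances [AB62], [PM66]. When the means agree, the best $m$ features are generalized eigenvectors [KS67], [DWT22]. Approximate designs for the general case are given in [CK24].

The adaptive rule was analyzed by Gribonval [Gri00]. With equal covariances, it reduces to a variant of Orthogonal Matching Pursuit. With equal means and all linear features available, his Theorem 2 shows that it observes eigenvectors of $\Sigma_0^{-1}\Sigma_1$ in a data-dependent order. That theorem does not cover classes differing in both moments, and it does not compare the rule with strategies that plan ahead. Later methods for Gaussian mixtures use numerical optimization or surrogate criteria [DYCS13], [BPX15], [ERC26].

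General guarantees for greedy information maximization do not supply this comparison. They assume that the tests are independent given the class [KG05], [CHKK15], and the adaptive bound of [CHKK15] also depends on a noise parameter. Linear features of one signal are correlated given the class, and two features that are useless separately can be informative together.

In this paper we strengthen Gribonval's Theorem 2 in both respects. We remove the hypothesis on the means, and we show that the worst-case ratio between the optimal and the greedy information after $m$ tests lies between $2-2/m$ and $2+6/m$. To our knowledge, no bound independent of the dimension and of the classes was previously available.

Section II fixes the setting and Section III states the two theorems. Section IV gives an explicit algorithm and the example proving sharpness. The other proofs form the appendix.

## II. Greedy and Optimal Feature Selection

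Let $\mathcal P(Y=0)=p_0\in(0,1)$. Given $Y=y\in\{0,1\}$, the signal $X\in\mathbb R^N$ has law $\mathcal N(\mu_y,\Sigma_y)$, with $\Sigma_y$ positive definite. Put
$$\delta=\mu_1-\mu_0,\qquad A=\Sigma_0^{-1}\Sigma_1,\qquad b=\Sigma_0^{-1}\delta,\qquad \Sigma(s)=(1-s)\Sigma_0+s\Sigma_1 .$$

A *strategy* observes $\langle X,g_1\rangle,\langle X,g_2\rangle,\dots$, where each unit vector $g_m$ is a Borel function of the earlier outcomes. After $m$ tests, let $\mathcal V_m=\operatorname{span}\{g_1,\dots,g_m\}$ and let $p_m$ be the posterior probability of $Y=0$. Let $I_m$ be the mutual entropy (mutual information, in nats) between $Y$ and the $m$ outcomes. We write $I_m^\star$ for the supremum of $I_m$ over all strategies.

Suppose that the features in a subspace $V$ have been observed on the signal $x$, and let the columns of $G$ be a basis of $V$. Under class $y$, the conditional law of $X$ is Gaussian, with mean and covariance
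$$\mu_y^V(x)=\mu_y+\Pi_y(x-\mu_y),\qquad \Sigma_y^V=\Sigma_y-\Pi_y\Sigma_y,\qquad \Pi_y=\Sigma_yG(G^T\Sigma_yG)^{-1}G^T. \tag{1}$$
By induction on the number of tests, this also holds for adaptively chosen features. Set
$$\delta^V(x)=\mu_1^V(x)-\mu_0^V(x)\in V^\perp,\qquad \Sigma^V(s)=(1-s)\Sigma_0^V+s\Sigma_1^V .$$
The two conditional laws form a problem of the original type on $x+V^\perp$, in which features matter only modulo $V$. We call it the *conditional problem*.

Let $\mathcal I(\eta,\lambda,p)$ be the mutual entropy for the classes $\mathcal N(0,1)$ and $\mathcal N(\eta,\lambda)$ with weights $p$ and $1-p$. With $V=\mathcal V_{m-1}$, the *gain* of $g\notin V$ at step $m$ is
$$\mathcal I\left(\frac{\langle\delta^V(x),g\rangle}{\langle g,\Sigma_0^Vg\rangle^{1/2}},\ \frac{\langle g,\Sigma_1^Vg\rangle}{\langle g,\Sigma_0^Vg\rangle},\ p_{m-1}\right), \tag{2}$$
and the gain of $g\in V$ is zero. Following [Gri00], an *adaptive feature sequence* (AFS) is a strategy that always maximizes the gain. Unless stated otherwise, the maximum is over the whole unit sphere.

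## III. Adaptive Features for Arbitrary Gaussian Classes

We first describe the selected features.

*Definition 1:* The *arc* of $V$ at $x$ is the set of $g\notin V$ such that, for some real $s$,
$$\Sigma^V(s)\succeq0\qquad\text{and}\qquad \Sigma^V(s)\,g\in\mathbb R\,\delta^V(x). \tag{3}$$
A pair of classes is *generic* if no eigenvector of $A$ is orthogonal to $\delta$.

The first condition in (3) defines an interval containing $[0,1]$. If $\delta^V(x)\ne0$, each interior point of this interval gives one direction modulo $V$. For a generic pair, $A$ has simple eigenvalues and $b$ has a nonzero component along each eigenvector.

*Theorem 1:* Let the means and covariances be arbitrary. Consider an AFS, a signal $x$, and a step $m$ before which the two conditional laws differ.

(a) A unit vector maximizes the gain at step $m$ if and only if it lies on the arc of $\mathcal V_{m-1}$ and maximizes the gain there.

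(b) Let $s_1,\dots,s_m$ be parameters for which $g_1,\dots,g_m$ satisfy (3). Put $Q_m(t)=\prod_{l\le m}(1-s_l+s_lt)$ and $\mathcal K_m=\operatorname{span}\{b,Ab,\dots,A^{m-1}b\}$. Then
$$\mathcal V_m\subset\{g:\ Q_m(A)g\in\mathcal K_m\}, \tag{4}$$
with equality if the pair is generic or if all the $\Sigma(s_l)$ are invertible. If they are invertible and the $s_l$ are distinct, then
$$\mathcal V_m=\operatorname{span}\{\Sigma(s_1)^{-1}\delta,\dots,\Sigma(s_m)^{-1}\delta\}. \tag{5}$$

(c) For the fixed space $V=\mathcal V_m$, all the vectors $\delta^V(x')$, $x'\in\mathbb R^N$, lie on one line through the origin. They vanish if $\delta=0$.

(d) If the pair is generic and $m\le N-2$, then for almost every outcome of the first $m-1$ tests, $\mathcal V_{m+1}$ takes infinitely many values as the outcome of test $m$ varies.

Appendix II contains the proof. Once the conditional laws coincide, the posterior is final and testing can stop.

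*Remark 1:* If $\delta=0$, parts (a) and (c) leave only extreme eigenvectors of the conditional problem, and we recover Theorem 2 of [Gri00]. For $m=1$, the form (5) is that of [AB62], [PM66]. The new point is that it survives conditioning: the filters in (5) involve only the *original* means and covariances. The space in (4) is a rational Krylov space in the sense of [Ruh84].

Our main result compares the AFS with all strategies.

*Theorem 2:* For all $N$, $p_0$, $\mu_y$, $\Sigma_y$ and $m\ge1$, the information $I_m$ of every AFS satisfies the following bounds.

(a) In general,
$$I_m^\star\le\Big(2+\frac6m\Big)I_m .$$
If $\mu_0=\mu_1$, then $I_m^\star\le2I_m$.

(b) If $\Sigma_1-\Sigma_0$ is positive or negative semidefinite, then
$$I_m^\star\le\Big(1+\frac4{\sqrt m}\Big)I_m .$$
If in addition $\mu_0=\mu_1$, then $I_m^\star=I_m$.

(c) For every $k\geq 1$, $\ I_k\ge\big(1-e^{-k/(2m+3)}\big)I_m^\star$.

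(d) The factor in (a) cannot be replaced by a number smaller than $2-2/m$, even when $\mu_0=\mu_1$ and $p_0=1/2$.

Parts (a)–(c) are proved in Appendices III–V, and part (d) in Section IV-B.

*Remark 2:* The proof represents each conditional problem by a measure on the axis of eigenvalues. Information has diminishing returns as a function of this measure, although it does not as a function of the set of features. The measure has one part due to the means and one due to the covariances. A test can turn the second kind of information into the first, and these transfers cancel in a telescoping sum.

## IV. Algorithm and Examples

### A. A rule with three candidates

Let $h(p)=-p\log p-(1-p)\log(1-p)$ and
$$s(p)=\frac{p\log(1/p)}{h(p)}\in(0,1). \tag{6}$$
At step $m$, with $V=\mathcal V_{m-1}$, proceed as follows.

1. Compute eigenvectors for the largest and smallest eigenvalues of the conditional problem.
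2. If $\delta^V(x)\ne0$, solve $\Sigma^V(s(p_{m-1}))\,g=\delta^V(x)$.
3. Observe the candidate with the largest gain, and update (1) and the posterior.

The proof of Theorem 2 uses greediness only through Lemma 5, which involves only these candidates. This rule therefore satisfies (a)–(c), with no search along the arc.

### B. Two stationary noises

We prove Theorem 2(d) using the two noises of [Gri00, Section IV]. Let $m\ge2$, $N=2m$, $p_0=1/2$ and $c=e^\theta>1$. Given the class, the coordinates are centered and independent. For $k\le m$, the pair $(X_k,X_{k+m})$ has variances $(1/c,c)$ under class 0 and $(c,1/c)$ under class 1.

By Remark 1, each AFS test compares, after scaling, $\mathcal N(0,c)$ with $\mathcal N(0,1/c)$. For any weights, its mutual entropy is at most the larger of the Kullback–Leibler divergences of these two laws from $\mathcal N(0,1)$. Hence
$$I_m\le\tfrac m2(e^\theta-1-\theta)=(1+o(1))\,m\theta^2/4\qquad(\theta\to0).$$

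Now use the familiar device of computing an inner product by reading one factor and then making one linear query. Observe $Z_k=X_k+X_{k+m}$ for $k<m$, and then, up to normalization,
$$T=\sum_{k<m}Z_k(X_k-X_{k+m})=\sum_{k<m}(X_k^2-X_{k+m}^2).$$
The log-likelihood ratio of the $2m-2$ coordinates involved is $T\sinh\theta$. At $\theta=0$ we have $\mathbb ET^2=4(m-1)$. Pinsker's inequality for the posterior, followed by Fatou's lemma, gives
$$I_m^\star\ge\tfrac12\,\mathbb E\tanh^2\big(\tfrac12T\sinh\theta\big)\ge(1-o(1))\,(m-1)\theta^2/2 .$$
Thus $\liminf_{\theta\to0}I_m^\star/I_m\ge2-2/m$. □

### C. Limited dictionaries

No such guarantee holds for every dictionary. Take two standard normal coordinates whose correlation is $\pm1/2$ according to the class. Add $m\ge2$ conditionally independent coordinates with arbitrarily small nonzero mean shifts. An AFS restricted to coordinates spends its $m$ tests on the added ones, while the first two carry a fixed amount of information.

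The guarantee does tolerate approximate maximization. If each selected feature has at least a fraction $\beta>0$ of the gain of the best of the three candidates above, then $I_m^\star\le5I_m/\beta$. This is shown at the end of Appendix V.

## V. Conclusion

For any two Gaussian classes, greedy active testing selects its features on the arcs (3). For generic classes, the first $m$ features are described, up to their span, by $m$ real numbers. In the worst case, planning ahead multiplies the information by $2+O(1/m)$, and it gains a vanishing fraction when the covariances are ordered.

We have not determined the exact worst-case ratio for finite $m$, nor whether the factor $2$ holds for all means. Our bounds concern mutual entropy, and we claim no corresponding ratio for error probabilities.

## Appendix

A statement about one step need only be proved for the first step, since the conditional problem has the original form. An affine change of coordinates then makes the classes $\mathcal N(0,\mathrm{Id})$ and $\mathcal N(\delta,A)$, with $A$ symmetric. We call these *whitened* coordinates. Throughout, $q=1-p$.

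### I. Monotonicity of the mutual entropy

*Lemma 1:* The function $\mathcal I$ is $C^1$ in $(\eta,\lambda)$ and even in $\eta$. Moreover,

(i) $\partial_\eta\mathcal I>0$ for $\eta>0$;

(ii) $D:=\eta\,\partial_\eta\mathcal I+2(\lambda-1)\,\partial_\lambda\mathcal I>0$ for $(\eta,\lambda)\ne(0,1)$.

The cases $\lambda=1$ and $\eta=0$ correspond to Lemmas 6 and 5 of [Gri00].

*Proof.* Evenness follows by reflection. Let $f_0,f_1$ be the two densities, $L=f_1/f_0$ and $\ell=\log L$. Then $\mathcal I=\int f_0\,\phi(L)$, where $\phi(u)=qu\log u-(p+qu)\log(p+qu)$. The function $\phi'(L(z))$ grows at most quadratically in $z$, which justifies differentiating under the integral and integrating by parts. Since $\partial_\eta f_1=-f_1'$ and $\partial_\lambda f_1=f_1''/2$,
$$\partial_\eta\mathcal I=\int\omega\ell',\qquad 2\partial_\lambda\mathcal I=\int\omega\ell'\,\frac{z-\eta}\lambda,\qquad\text{where }\ \omega=f_0\,\frac{pqL}{p+qL}.$$
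As $\ell'(z)=\eta+(\lambda-1)(z-\eta)/\lambda$, we get $D=\int\omega(\ell')^2$. This proves (ii), and also (i) when $\lambda=1$.

If $\lambda\ne1$, then $L$ is symmetric about $z_0=-\eta/(\lambda-1)$, so
$$\partial_\eta\mathcal I=\frac{\lambda-1}\lambda\int_0^\infty w\,\frac{pqL(z_0+w)}{p+qL(z_0+w)}\,\big[f_0(z_0+w)-f_0(z_0-w)\big]\,dw .$$
For $\eta>0$, the bracket has the sign of $-z_0$, which is that of $\lambda-1$. □

### II. Proof of Theorem 1

*Part (a).* A maximizer exists by compactness, so it suffices to show that every maximizer lies on the arc. In whitened coordinates, let $g$ be a unit maximizer, with $\eta=\langle\delta,g\rangle\ge0$ and $\lambda=\langle g,Ag\rangle$. The classes differ, so $(\eta,\lambda)\ne(0,1)$.

The Lagrange condition says that $\partial_\eta\mathcal I\,\delta+2\partial_\lambda\mathcal I\,(A-\mathrm{Id})g$ is a multiple of $g$. Taking the inner product with $g$ shows that the multiplier is $D>0$. Hence
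$$Sg=\alpha\delta,\qquad\text{where }\ S=\Sigma(s),\quad s=-2\partial_\lambda\mathcal I/D,\quad \alpha=\partial_\eta\mathcal I/D. \tag{7}$$
In particular $1+s(\lambda-1)=\alpha\eta$, so
$$S=\alpha\eta\,\mathrm{Id}+sB,\qquad B:=A-\lambda\,\mathrm{Id}.$$

Suppose $\eta=0$. Then $\alpha=0$, $S=B/(1-\lambda)$, and $g$ is an eigenvector. By Lemma 1, $\lambda$ must be the largest eigenvalue if $\lambda>1$, and the smallest if $\lambda<1$. Thus $S\succeq0$.

Suppose $\eta>0$, so that $\alpha>0$. If $Bg=0$, then $g$ is parallel to $\delta$ and satisfies (3) with parameter $0$.

If $Bg\ne0$, we adapt the usual argument for trust-region multipliers [MS83]. Assume $\langle v,Sv\rangle<0$ for some $v$. After a small perturbation of $v$, we also have $\langle v,Bg\rangle\ne0$. Necessarily $\langle v,Bv\rangle\ne0$, so some $t\ne0$ satisfies $\langle g+tv,B(g+tv)\rangle=0$. Let $g'$ be the normalization of $g+tv$. It has variance ratio $\lambda$, and
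$$\langle g',Sg'\rangle=\langle g,Sg\rangle=\alpha\eta .$$
The form $S$ is indefinite on the plane spanned by $g$ and $g'$, so its Gram determinant is negative. This means $\alpha^2\langle\delta,g'\rangle^2>\alpha^2\eta^2$. By Lemma 1(i), $g'$ has a larger gain than $g$, a contradiction. Hence $S\succeq0$.

*Part (c).* Return to the original coordinates. The conditional laws also differed before all earlier steps, so (a) applies to each of them and $\dim\mathcal V_m=m$. Put
$$\mathcal U_l=\mathcal V_l+A\mathcal V_l+\mathbb Rb,\qquad T_l=(1-s_l)\mathrm{Id}+s_lA .$$
For $V=\mathcal V_l$, formula (1) shows that $\Sigma_0\mathcal U_l$ contains every $\delta^V(x')$ and the range of $\Sigma(s)-\Sigma^V(s)$. Therefore (3) implies
$$T_lg_l\in\mathcal U_{l-1}. \tag{8}$$
This is a nontrivial relation between $g_l$ and $Ag_l$ modulo $\mathcal U_{l-1}$, so $\dim\mathcal U_l\le\dim\mathcal U_{l-1}+1$. Thus $\dim\mathcal U_m\le m+1$, and $\dim\mathcal U_m\le m$ if $\delta=0$.

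The $m$-dimensional subspace $\Sigma_0\mathcal V_m$ of $\Sigma_0\mathcal U_m$ meets $\mathcal V_m^\perp$ only at $0$. So $\Sigma_0\mathcal U_m\cap\mathcal V_m^\perp$ has dimension at most one, and is zero if $\delta=0$. It contains every $\delta^{\mathcal V_m}(x')$.

*Part (b).* Start from $Q_0=1$ and $\mathcal K_0=\{0\}$. If $Q_{l-1}(A)\mathcal V_{l-1}\subset\mathcal K_{l-1}$, then $Q_{l-1}(A)\mathcal U_{l-1}\subset\mathcal K_l$. By (8), $T_l\mathcal V_l\subset\mathcal U_{l-1}$, and hence $Q_l(A)\mathcal V_l\subset\mathcal K_l$. This proves (4).

For equality, we check that the right side of (4) has dimension at most $m$. This is clear if $Q_m(A)$ is invertible. For a generic pair, suppose that $k\le m$ eigenvalues of $A$ are roots of $Q_m$. Then $\ker Q_m(A)$ has dimension $k$. A vector $P(A)b$ with $\deg P<m$ lies in the range of $Q_m(A)$ only if $P$ vanishes at these $k$ points, which leaves $m-k$ dimensions. The total is at most $m$.

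If the $s_l$ are distinct, the polynomials $Q_m(t)/(1-s_l+s_lt)$ form a Lagrange basis of the polynomials of degree less than $m$. Since $T_l^{-1}b=\Sigma(s_l)^{-1}\delta$, this gives (5).

*Part (d).* Take a generic whitened pair in dimension at least two, and a maximizer $g$. It has $\eta\ne0$, since otherwise it would be an eigenvector orthogonal to $\delta$. It is not an eigenvector, since (7) would then make $\delta$ parallel to $g$ and orthogonal to the other eigenvectors. Hence $r=Bg\ne0$ and $\delta=\eta g+(s/\alpha)r$.

Given $\langle X,g\rangle=z$, the conditional classes on $g^\perp$ are $\mathcal N(0,\mathrm{Id})$ and
$$\mathcal N\Big(\frac{z-z^*}\lambda\,r,\ A'\Big),\qquad z^*=\eta-\frac{\lambda s}\alpha,$$
where $A'$ is the compression of $A$ to $g^\perp$ minus $rr^T/\lambda$. An eigenvector of $A'$ orthogonal to $r$ would be an eigenvector of $A$ orthogonal to $\delta$. So the conditional pair is generic for $z\ne z^*$. By induction, genericity persists almost surely, and it suffices to treat $m=1$ and $N\ge3$.

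For $z\ne z^*$, no eigenvector of $A'$ is a maximizer, by the argument just given. At $z=z^*$ the means agree and $A'\ne\mathrm{Id}$, so only eigenvectors are maximizers. By continuity, any fixed direction that is not an eigenvector is suboptimal near $z^*$. Thus every finite set of directions in $g^\perp$ misses all maximizers for $z$ in some punctured neighborhood of $z^*$. □

### III. Hellinger transforms

An *experiment* is a pair $(P_0,P_1)$ of mutually absolutely continuous laws. With $L=dP_1/dP_0$, its Hellinger transform is
$$H(s)=\mathbb E_0L^{1-s},\qquad 0<s<1.$$
This is a Laplace transform of the law of $\log L$, so it determines the mutual entropy for every prior. It is multiplicative over observations that are independent given the class. These transforms, and the Poisson experiments used below, are classical tools [LeC86].

The next lemma compares information with the transform at a single point, uniformly in the prior. Related comparisons appear in [Top00] for equal priors and in [PJL24] for unequal ones.

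*Lemma 2:* With prior $p$ and $s=s(p)$ as in (6), the mutual entropy $I$ of any experiment satisfies
$$h(p)\,(1-H(s))\le I\le e\,h(p)\,(1-H(s)).$$

*Proof.* Let $F(u)=h(p)(u/p)^s((1-u)/q)^{1-s}$, and let $U$ be the posterior probability of class 0. Then
$$\mathbb EU=p,\qquad I=h(p)-\mathbb Eh(U),\qquad \mathbb EF(U)=h(p)H(s).$$
The lower bound follows if $F\ge h$. The upper bound follows from Jensen's inequality if $eF-h$ is concave. Both $F''$ and $h''$ are negative, and their ratio
$$R(u)=\frac{h''(u)}{F''(u)}=\frac{p^sq^{1-s}}{s(1-s)h(p)}\,u^{1-s}(1-u)^s$$
is strictly concave.

The function $F-h$ vanishes at $0$, $p$ and $1$. By (6), its derivative vanishes at $p$. Rolle's theorem gives $u_1<p<u_2$ with $R(u_1)=R(u_2)=1$. Since $(F-h)''$ has the sign of $R-1$, the function $F-h$ is convex on $[u_1,u_2]$, and therefore nonnegative there. On each of the two remaining intervals it is concave with nonnegative end values. Hence $F\ge h$.

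Put $a_0=\log(1/p)$ and $a_1=\log(1/q)$, so that $q\le a_0\le q/p$ and $p\le a_1\le p/q$. Then
$$\max R=R(1-s)=\Big(\frac p{qa_1}\Big)^s\Big(\frac q{pa_0}\Big)^{1-s}\le q^{-s}p^{s-1}=e^{a_0a_1/h(p)} .$$
Also $h(p)/(a_0a_1)=p/a_1+q/a_0\ge q+p=1$. So $R\le e$, and $eF-h$ is concave. □

From now on, all measures are finite, nonnegative, and supported in a fixed compact interval of $(0,\infty)$ whose interior contains $1$ and the spectrum of $A$.

*Lemma 3:* For every such measure $\sigma$ there is an experiment $\mathcal E(\sigma)$, depending measurably on $\sigma$, with transform
$$H_\sigma(s)=\exp\Big(-\frac{s(1-s)}2\int\frac{d\sigma(t)}{1-s+st}\Big). \tag{9}$$

*Proof.* First let $\sigma$ be a mass $w$ at $t\ne1$, and put $a=wt/(2(t-1)^2)$. Observe a Poisson process on $u>0$ with intensity $ae^{-tu}$ under class 0 and $ae^{-u}$ under class 1. Then
$$-\log H(s)=a\Big(\frac st+1-s-\frac1{1-s+st}\Big)=\frac{s(1-s)\,w}{2(1-s+st)} .$$
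Independent products give all finitely supported measures that avoid $1$.

A general $\sigma$ is a weak limit of such measures, and their transforms converge to $H_\sigma$. We use the continuity theorem [Cur42]: if moment generating functions converge to a finite limit on an open interval around $0$, then the laws converge weakly to a law with that generating function.

Apply it to the laws of $\ell=\log L$ under $\sqrt{dP_0\,dP_1}/H(1/2)$. The limit $\nu$ has generating function $H_\sigma(1/2-u)/H_\sigma(1/2)$ for $|u|<1/2$. Define
$$P_0=H_\sigma(\tfrac12)\,e^{-\ell/2}\nu,\qquad P_1=H_\sigma(\tfrac12)\,e^{\ell/2}\nu .$$
These are probability laws because $H_\sigma(s)\to1$ at both ends of $(0,1)$, and their transform is $H_\sigma$. The same theorem shows that $\nu$ is weakly continuous in $\sigma$, which gives measurability. □

Let $\mathcal J_p(\sigma)$ be the mutual entropy of $\mathcal E(\sigma)$ with prior $p$. Like any mutual entropy, it is concave in $p$. By (9), adding measures amounts to making conditionally independent observations. The chain rule therefore gives
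$$\mathcal J_p(\sigma+\rho)-\mathcal J_p(\sigma)=\mathbb E\,\mathcal J_U(\rho),$$
where $U$ is the posterior after $\mathcal E(\sigma)$. Posteriors form a martingale, so Jensen's inequality yields, for $\sigma\le\sigma'$,
$$0\le\mathcal J_p(\sigma'+\rho)-\mathcal J_p(\sigma')\le\mathcal J_p(\sigma+\rho)-\mathcal J_p(\sigma)\le\mathcal J_p(\rho). \tag{10}$$
This is the submodularity used in [KG05].

### IV. Conditional spectra

In suitable coordinates, a Gaussian pair is a product of pairs $\mathcal N(0,1)$, $\mathcal N(\eta_i,\lambda_i)$. Let $\tau$ be the measure with mass $\eta_i^2$ at each $\lambda_i$, and let
$$n(t)=\#\{i:\lambda_i>t\}\ \text{ for }t>1,\qquad n(t)=\#\{i:\lambda_i<t\}\ \text{ for }t<1 .$$
We identify a nonnegative step function $\rho$ with the measure $\rho(t)\,|1-1/t|\,dt$.

For the $i$-th pair, a Gaussian integral gives
$$-2\log H(s)=\frac{s(1-s)\eta_i^2}{1-s+s\lambda_i}+\log(1-s+s\lambda_i)-s\log\lambda_i .$$
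The last two terms add up to
$$s(1-s)\int_1^{\lambda_i}\frac{1-1/t}{1-s+st}\,dt .$$
Hence the Gaussian pair has transform $H_{\tau+n}$.

For any strategy, let $\tau_k$ and $n_k$ be these objects for the conditional problem after $k$ tests. Note that $n_k$ depends only on $\mathcal V_k$, so it is known after $k-1$ outcomes. For a possibly random measure $\sigma$, write
$$J_k(\sigma)=\mathbb E\,\mathcal J_{p_k}(\sigma).$$

*Lemma 4:* For every strategy, $n_{k-1}-n_k$ takes values in $\{0,1\}$. If $k\le l$, and $\rho$ is a step function determined by the first $k$ outcomes with $\rho\ge n_k-n_l$ almost surely, then
$$J_k(\tau_k+\rho)=I_l-I_k+J_l(\tau_l+\rho-n_k+n_l). \tag{11}$$

*Proof.* The conditional precision of class $y$ is the restriction of the form $\Sigma_y^{-1}$ to $\mathcal V_k^\perp$. So $n_k(t)$ is an index of inertia of $\Sigma_0^{-1}-t\Sigma_1^{-1}$ on $\mathcal V_k^\perp$, namely the positive one for $t>1$ and the negative one for $t<1$. Restriction to a hyperplane lowers either index by $0$ or $1$. This proves the first claim.

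By conditioning on the first $k$ outcomes, it suffices to prove (11) for $k=0$, with $\rho$ deterministic. The likelihood ratio of $X$ is the product of the ratio $L_l$ of the first $l$ outcomes and the ratio of the conditional laws. Hence
$$H_{\tau_0+n_0}(s)=\mathbb E_0\big[L_l^{1-s}H_{\tau_l+n_l}(s)\big].$$
Multiplying by the deterministic factor $H_\rho(s)/H_{n_0}(s)$ gives
$$H_{\tau_0+\rho}(s)=\mathbb E_0\big[L_l^{1-s}H_{\tau_l+\rho-n_0+n_l}(s)\big].$$
The measure on the right is nonnegative by hypothesis. The right side is therefore the transform of a two-stage experiment: perform the $l$ tests, and then observe $\mathcal E(\tau_l+\rho-n_0+n_l)$. This experiment has the same mutual entropy as $\mathcal E(\tau_0+\rho)$, and the chain rule gives (11). □

Let $\Delta_k=I_k-I_{k-1}$ be the expected gain at step $k$. Set $\kappa=1$ if $\Sigma_1-\Sigma_0$ is semidefinite, and $\kappa=2$ otherwise. The symbol $\wedge$ denotes the minimum.

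*Lemma 5:* For an AFS and every $k\ge1$,
$$J_{k-1}(n_{k-1}\wedge1)\le\kappa\,\Delta_k,\qquad J_{k-1}(\tau_{k-1})\le e\,\Delta_k .$$

*Proof.* We argue in the conditional problem, omit the indices, and let $\gamma$ be the maximal gain.

The function $n\wedge1$ is a sum of at most $\kappa$ indicators of intervals joining $1$ to an extreme eigenvalue. Indeed, when $\kappa=1$, the function $n_0$ vanishes on one side of $1$, and $n\le n_0$. The interval ending at $\lambda_i$ has information
$$\mathcal I(0,\lambda_i,p)\le\mathcal I(\eta_i,\lambda_i,p)\le\gamma,$$
since the middle term is the gain of an eigenvector. By (10), $\mathcal J_p(n\wedge1)\le\kappa\gamma$.

For the second bound we may assume $\delta\ne0$. Take $s=s(p)$ and $g=\Sigma(s)^{-1}\delta$, and let $H^g$ be the transform of this single test. Dropping its nonnegative variance term,
$$-\log H^g(s)\ge\frac{s(1-s)}2\,\frac{\langle\delta,g\rangle^2}{\langle g,\Sigma(s)g\rangle}=\frac{s(1-s)}2\langle\delta,\Sigma(s)^{-1}\delta\rangle=-\log H_\tau(s).$$
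Two applications of Lemma 2 give
$$\mathcal J_p(\tau)\le e\,h(p)(1-H_\tau(s))\le e\,h(p)(1-H^g(s))\le e\gamma .$$
Taking expectations finishes the proof. □

### V. Proof of Theorem 2

Fix an AFS and the horizon $m$.

*Step 1: a bound for all strategies.* Run the AFS for $k\ge0$ steps, and then run any $m$-test strategy. The latter lowers $n_k$ by at most $n_k\wedge m$. Applying (11) to the combined strategy with $\rho=n_k\wedge m$, and dropping the last term, gives
$$I_m^\star\le I_k+J_k(\tau_k+n_k\wedge m). \tag{12}$$

Since $n_k\wedge m\le m(n_k\wedge1)$, inequality (10) and Lemma 5 give $I_m^\star-I_k\le(e+2m)\Delta_{k+1}$. Hence
$$I_m^\star-I_{k+1}\le\Big(1-\frac1{2m+3}\Big)(I_m^\star-I_k).$$
Iterating, as in [NWF78], proves (c).

*Step 2: a telescoping sum.* For $0\le k\le m$, define
$$\rho_k=n_k\wedge(m-k),\qquad W_k=J_k(\tau_k+\rho_k),\qquad M_k=J_k(\tau_k).$$
For $1\le k\le m$, put $\varepsilon_k=W_{k-1}-\Delta_k-W_k$. Since $W_m=M_m$, the case $k=0$ of (12) reads
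$$I_m^\star\le W_0=I_m+\sum_{k=1}^m\varepsilon_k+M_m. \tag{13}$$

Let
$$\xi_k=n_{k-1}-n_k,\qquad \zeta_k=(1-\xi_k)\,\mathbf 1\{n_{k-1}\ge m-k+1\}.$$
The functions $\xi_k$, $\zeta_k$ and $\rho_k$ are known after $k-1$ outcomes. They satisfy
$$\rho_{k-1}=\xi_k+\rho_k+\zeta_k,\qquad \xi_k+\zeta_k\le n_{k-1}\wedge1,\qquad \zeta_k\le n_m\wedge1. \tag{14}$$
The first two relations follow by separating the cases $n_{k-1}\ge m-k+1$ and $n_{k-1}\le m-k$. For the third, $\zeta_k=1$ implies $n_k\ge m-k+1$, and hence $n_m\ge1$.

Identity (11), between times $k-1$ and $k$ and with $\rho=\xi_k+\rho_k$, now gives
$$\varepsilon_k=J_{k-1}(\tau_{k-1}+\xi_k+\rho_k+\zeta_k)-J_{k-1}(\tau_{k-1}+\xi_k+\rho_k). \tag{15}$$

*Step 3: two bounds on $\varepsilon_k$.* By (10), removing $\rho_k$ from both terms of (15) can only increase their difference. By (10), (14) and Lemma 5,
$$J_{k-1}(\tau_{k-1}+\xi_k+\zeta_k)\le M_{k-1}+\kappa\Delta_k .$$
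By (11), $J_{k-1}(\tau_{k-1}+\xi_k)=\Delta_k+M_k$. Therefore
$$\varepsilon_k\le(\kappa-1)\Delta_k+M_{k-1}-M_k. \tag{16}$$

We also claim that
$$\varepsilon_k\le\kappa\Delta_j\qquad\text{for every }1\le j\le m. \tag{17}$$

If $j\ge k$, then $\xi_k+\rho_k\ge n_{k-1}-n_{j-1}$. So (11), between times $k-1$ and $j-1$, applies to both terms of (15). It turns their difference into $J_{j-1}(\sigma+\zeta_k)-J_{j-1}(\sigma)$ for a random measure $\sigma\ge0$. By (10) and (14), this is at most $J_{j-1}(n_{j-1}\wedge1)$.

If $j<k$, then (10) and (14) give
$$\varepsilon_k\le J_{k-1}(\zeta_k)\le J_{k-1}(n_{j-1}\wedge1)\le J_{j-1}(n_{j-1}\wedge1).$$
The last step is Jensen's inequality in the posterior, conditionally on the first $j-1$ outcomes. In both cases Lemma 5 yields (17).

*Step 4: summation.* Let $\Delta_*=\min_{j\le m}\Delta_j$, so that $\Delta_*\le I_m/m$. Fix $1\le l\le m$. In (13), use (17) for $k<l$ and (16) for $k\ge l$:
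$$I_m^\star\le I_m+\kappa(l-1)\Delta_*+(\kappa-1)\sum_{k=l}^m\Delta_k+M_{l-1}. \tag{18}$$
By Lemma 5, $M_{l-1}\le e\Delta_l$.

If $\mu_0=\mu_1$, then $M_0=0$, and $l=1$ gives $I_m^\star\le\kappa I_m$. This proves the statements for equal means in (a) and (b).

For arbitrary means, let $l$ be the first index with $\Delta_l\le2\Delta_*$. Then $2(l-1)\Delta_*\le\sum_{k<l}\Delta_k$. Since $\kappa\le2$, (18) gives
$$I_m^\star\le2I_m+2e\Delta_*\le(2+6/m)I_m,$$
which proves (a).

If $\kappa=1$, average (18) over $1\le l\le r$, where $r=\lceil\sqrt m\,\rceil\le m$:
$$I_m^\star-I_m\le\frac{r-1}{2m}I_m+\frac erI_m\le\frac4{\sqrt m}I_m .$$
This proves (b). □

Finally, consider the approximate rule of Section IV-C. Lemma 5 holds for it with constants $2/\beta$ and $e/\beta$, and no other step uses greediness. The case $l=1$ of (18) then gives $I_m^\star\le(2+e)I_m/\beta\le5I_m/\beta$.
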